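# A SHORT PROOF OF A CORRECTED COMPARISON THEOREM FOR PRECONDITIONED JACOBI-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najafi-Kalyani and Beik [J. Mahani Math. Res. Cent. 10 (2021) 21–31] compared two preconditioned Jacobi-type methods for multi-linear systems with strong $\mathcal M$-tensors. Their main theorem asserts that, for parameters in $[0,1]$, adding a subdiagonal to the first-column preconditioner cannot increase the spectral radius $\rho$ of an irreducible iteration tensor. We show that this is false for every tensor order. Keeping the original hypotheses, we then prove two corrected versions by one short argument. The inequality holds on the whole parameter range if one term is added to the first column of the new preconditioner. It holds for the unchanged preconditioner if the parameters of the first-column preconditioner are at most $1/(1+\rho)$, and this threshold is sharp.

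*Keywords:* Jacobi-type method, multi-linear system, strong $\mathcal M$-tensor, preconditioning, counterexample.

*2020 MSC:* 15A69, 65F10, 65H10.

## 1. Introduction

Let $m,n\ge2$, and let $\mathbb R^{[m,n]}$ be the set of real tensors of order $m$ and dimension $n$. This paper concerns the system

$$\mathscr Ax^{m-1}=b,\qquad (\mathscr Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\tag{1}$$

in which $\mathscr A\in\mathbb R^{[m,n]}$ is a strong $\mathcal M$-tensor. As in [7], it is normalized throughout so that $a_{i\dots i}=1$ for all $i$.

The main result of Najafi-Kalyani and Beik [7, Theorem 3.6] compares two preconditioned Jacobi-type methods for (1). **That theorem is false as stated, so it has no proof at full strength.** We give a counterexample and prove two corrected statements. One keeps all the hypotheses and adjusts the preconditioner. The other keeps the preconditioner and adds a sharp bound on the parameters.

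The proof relies on two standard theorems, both also used in [7]: the Perron–Frobenius theorem and the semi-positivity of strong $\mathcal M$-tensors. It avoids the other ingredients of [7], namely an entrywise case analysis, the $M$-matrix property of the majorization matrix, the convergence theory of regular splittings, two auxiliary splittings of $\mathscr A$, and a minimax formula.

Section 2 reviews the earlier preconditioners and defines the adjusted one. Section 3 proves the corrected theorem, Section 4 contains the counterexample and the proof of sharpness, and Section 5 concludes. First we fix the terminology.

Inequalities are entrywise, $\mathscr I$ is the unit tensor, and $x^{[m-1]}=(x_1^{m-1},\dots,x_n^{m-1})^T$. A matrix $Q$ acts on the first index of a tensor, that is, $(Q\mathscr T)_{ii_2\dots i_m}=\sum_jq_{ij}t_{ji_2\dots i_m}$. The majorization matrix $M(\mathscr T)$ has entries $t_{ij\dots j}$.

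**Definition 1.1.** A number $\mu\in\mathbb C$ is an *eigenvalue* of $\mathscr T$ if $\mathscr Tz^{m-1}=\mu z^{[m-1]}$ for some nonzero $z\in\mathbb C^n$. The largest modulus of an eigenvalue is denoted by $\rho(\mathscr T)$.

**Definition 1.2.** A *$\mathcal Z$-tensor* is a tensor with no positive off-diagonal entry. A *strong $\mathcal M$-tensor* is one of the form $\eta\mathscr I-\mathscr B$ with $\mathscr B\ge0$ and $\eta>\rho(\mathscr B)$.

**Definition 1.3.** A tensor $\mathscr T$ is *irreducible* if, for each nonempty proper subset $J$ of $\{1,\dots,n\}$, some entry $t_{ii_2\dots i_m}$ with $i\in J$ and $i_2,\dots,i_m\notin J$ is nonzero.

**Theorem 1.4** ([3, Theorem 1.4]). *If $\mathscr T\ge0$ is irreducible, then $\rho(\mathscr T)>0$ and $\mathscr Tx^{m-1}=\rho(\mathscr T)x^{[m-1]}$ for some $x>0$.*

**Theorem 1.5** ([4, Theorem 3]). *A $\mathcal Z$-tensor $\mathscr A$ is a strong $\mathcal M$-tensor exactly when $\mathscr Au^{m-1}>0$ for some $u>0$.*

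We also need the well-known easy half of the Collatz–Wielandt formula.

**Lemma 1.6.** *If $\mathscr T\ge0$, $x>0$ and $\mathscr Tx^{m-1}\le\lambda x^{[m-1]}$, then $\rho(\mathscr T)\le\lambda$.*

*Proof.* Given an eigenpair $(\mu,z)$, scale $z$ so that $|z|\le x$ with equality in some coordinate $i$. Then $|\mu|x_i^{m-1}\le(\mathscr T|z|^{m-1})_i\le\lambda x_i^{m-1}$. ∎

## 2. Proposed preconditioner

Put $\mathscr C=\mathscr I-\mathscr A\ge0$ and $C=(c_{ij})=M(\mathscr C)$. Thus $c_{ii}=0$, and $c_{ij}=-a_{ij\dots j}$ for $i\ne j$.

Zhang, Liu and Chen [9] used the preconditioner $I+S$, where $S$ is zero except for the first-column entries

$$s_j:=S_{j1}=\alpha_jc_{j1},\qquad \alpha_j\in[0,1],\quad 2\le j\le n.\tag{2}$$

For matrices, this choice goes back to Milaszewicz [6] and, with parameters, to Hadjidimos, Noutsos and Tzoumas [5]. The preconditioner of [7] is $I+R$, where $R$ is zero except for

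$$R_{j1}=\alpha'_jc_{j1}\quad(j\ge2),\qquad R_{j,j-1}=\beta_jc_{j,j-1}\quad(j\ge3),\qquad \alpha'_j,\beta_j\in[0,1].\tag{3}$$

We assume that $S\le R$, which is automatic when $\alpha_j'=\alpha_j$ for all $j$. A wider class of preconditioners built from $M(\mathscr A)$ is studied in [2].

The adjusted preconditioner is $I+\widehat R$, where

$$K=R-S\ge0,\qquad \widehat R=R+KS,\qquad\text{so that}\quad I+\widehat R=(I+K)(I+S).\tag{4}$$

It arises from $I+R$ by adding $R_{j,j-1}s_{j-1}$ to the entry $(j,1)$ for each $j\ge3$. Hence $\widehat R$ is also supported on the first column and the subdiagonal. Preconditioning in successive steps is a familiar idea for matrices; see, for example, [1].

For $Q\in\{S,R,\widehat R\}$ we have

$$(I+Q)\mathscr A=\mathscr I-\mathscr G_Q,\qquad \mathscr G_Q=\mathscr C-Q\mathscr I+Q\mathscr C.$$

Since $Q$ is strictly lower triangular, the diagonal entries of $\mathscr G_Q$ are $(QC)_{ii}$. Let $\mathscr F_Q$ be $\mathscr G_Q$ with these entries replaced by zero, and put $\Delta_Q=I-\operatorname{diag}(QC)$. The Jacobi-type splitting and its iteration tensor are

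$$(I+Q)\mathscr A=\Delta_Q\mathscr I-\mathscr F_Q,\qquad \mathscr T_Q=\Delta_Q^{-1}\mathscr F_Q.\tag{5}$$

Lemma 3.1 below shows that $\Delta_Q$ is invertible. In [7], the tensors $\mathscr T_S$ and $\mathscr T_R$ are written $M(\mathscr E_3)^{-1}\mathscr F_3$ and $M(\mathscr E_{\tilde P})^{-1}\mathscr F_{\tilde P}$. Theorem 3.6 there asserts that, if $S\le R$ and $\mathscr T_S$ is irreducible, then

$$\rho(\mathscr T_R)\le\rho(\mathscr T_S)<1.\tag{6}$$

**Remark 2.1.** The argument in [7] needs $\mathscr Ax^{m-1}\ge0$ for the Perron vector $x$ of $\mathscr T_S$. This is deduced from the claim $(I+S)^{-1}\mathscr F_S\ge0$, made after equation (10) of that paper. However, $(I+S)^{-1}=I-S$, so for $j\ge2$ the $j$th diagonal entry of this tensor is $-\alpha_jc_{j1}c_{1j}$. The claim therefore fails unless all these products vanish. Theorem 3.2(ii) includes the case in which they do.

## 3. Convergence and comparison analyses

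The convergence part of (6) needs no correction. We prove it using semi-positivity, as in [7, Lemma 3.1].

**Lemma 3.1.** *Let $\mathscr A$ be a strong $\mathcal M$-tensor with unit diagonal, and let $S\le R$ and $\widehat R$ be given by (2)–(4). For each $Q\in\{S,R,\widehat R\}$, the diagonal of $\Delta_Q$ is positive, $\mathscr T_Q\ge0$, and $\rho(\mathscr T_Q)<1$.*

*Proof.* Since $0\le S\le R\le C$, we have $S\mathscr I\le R\mathscr I\le\mathscr C$. Hence $\mathscr G_S\ge0$, $\mathscr G_R\ge0$, and

$$\mathscr G_{\widehat R}=(\mathscr C-R\mathscr I)+K(\mathscr C-S\mathscr I)+(S+KS)\mathscr C\ge0.$$

So $\mathscr F_Q\ge0$. For the vector $u>0$ of Theorem 1.5 we have $(I+Q)\mathscr Au^{m-1}>0$, and (5) gives

$$\Delta_Qu^{[m-1]}>\mathscr F_Qu^{m-1}\ge0.$$

Thus $\Delta_Q$ has positive diagonal, $\mathscr T_Q\ge0$, and $\mathscr T_Qu^{m-1}\le\lambda u^{[m-1]}$ for some $\lambda<1$. Apply Lemma 1.6. ∎

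For the comparison we follow [7] in using the Perron vector of $\mathscr T_S$ as a test vector. What changes is the verification of the sign condition (9).

**Theorem 3.2.** *Let $\mathscr A$ be a strong $\mathcal M$-tensor with unit diagonal, and let $S\le R$ and $\widehat R$ be given by (2)–(4). Suppose that $\mathscr T_S$ is irreducible, and put $\rho=\rho(\mathscr T_S)$.*

(i) *We have $\rho(\mathscr T_{\widehat R})\le\rho<1$.*

(ii) *We have $\rho(\mathscr T_R)\le\rho<1$ provided that, for each $j=2,\dots,n-1$,*

$$\alpha_j\le\frac1{1+\rho}\qquad\text{or}\qquad c_{j1}c_{1j}=0.\tag{7}$$

*In particular, (6) holds if $\alpha_2,\dots,\alpha_{n-1}\le\frac12$.*

*Proof.* By Lemma 3.1 and Theorem 1.4, $0<\rho<1$ and there is $x>0$ with $\mathscr F_Sx^{m-1}=\rho\Delta_Sy$, where $y=x^{[m-1]}$. By (5), the vector $w=\mathscr Ax^{m-1}$ satisfies

$$(I+S)w=(1-\rho)\Delta_Sy>0.\tag{8}$$

Let $Q$ be $\widehat R$ or $R$. It suffices to show that

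$$(Q-S)w\ge0.\tag{9}$$

Indeed, $Q\ge S$ gives $\Delta_Q\le\Delta_S$, so (8) and (9) yield

$$\mathscr F_Qx^{m-1}=\Delta_Qy-(I+Q)w\le\Delta_Qy-(1-\rho)\Delta_Sy\le\rho\Delta_Qy,$$

and then $\rho(\mathscr T_Q)\le\rho$ by Lemma 1.6.

(i) By (4) and (8), $(\widehat R-S)w=K(I+S)w\ge0$.

(ii) The matrix $R-S$ is nonnegative and its last column is zero, so we only need $w_j\ge0$ for $j<n$. Write $\delta_j=(\Delta_S)_{jj}$ and note that $\delta_1=1$. By (8),

$$w_1=(1-\rho)y_1>0,\qquad w_j=(1-\rho)(\delta_jy_j-s_jy_1)\quad(j\ge2).$$

Fix $j$ with $2\le j<n$. Rows $1$ and $j$ of $\rho\Delta_Sy=\mathscr F_Sx^{m-1}$ give $\rho y_1=(\mathscr Cx^{m-1})_1\ge c_{1j}y_j$ and

$$\begin{aligned}\rho\delta_jy_j&=(\mathscr Cx^{m-1})_j-s_jy_1+s_j\big((\mathscr Cx^{m-1})_1-c_{1j}y_j\big)\\&\ge(1-\alpha_j)c_{j1}y_1+s_j(\rho y_1-c_{1j}y_j).\end{aligned}$$

Both terms in the last line are nonnegative. The first is at least $\rho s_jy_1$ if $\alpha_j(1+\rho)\le1$ or $c_{j1}=0$. The second equals $\rho s_jy_1$ if $c_{1j}=0$. So (7) gives $\delta_jy_j\ge s_jy_1$, that is, $w_j\ge0$. ∎

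## 4. Numerical results

This section shows, in exact arithmetic, that (7) cannot be omitted and that its threshold cannot be raised.

We use tensors $T\mathscr I\in\mathbb R^{[m,3]}$, where $T$ is a matrix and $m\ge2$ is arbitrary. Since $(T\mathscr I)z^{m-1}=Tz^{[m-1]}$, the tensor $T\mathscr I$ has the same eigenvalues as $T$. By Definition 1.3, it is irreducible exactly when $T$ is.

Let $\mathscr A=(I-C)\mathscr I$, where $C\ge0$ has zero diagonal. By Theorem 1.5, $\mathscr A$ is a strong $\mathcal M$-tensor as soon as $(I-C)v>0$ for some $v>0$. In that case $\mathscr T_Q=T_Q\mathscr I$, where $T_Q$ is the ordinary Jacobi matrix of $(I+Q)(I-C)$.

**Example 4.1** (a counterexample to [7, Theorem 3.6]). Take

$$C=\begin{bmatrix}0&\frac13&\frac16\\[2pt] \frac54&0&0\\[2pt] 0&\frac12&0\end{bmatrix},\qquad \alpha_j=\alpha_j'=\tfrac9{10}\quad(j=2,3),\qquad\beta_3=1.$$

Since $(I-C)(3,4,3)^T=(\frac76,\frac14,1)^T>0$, the tensor $\mathscr A$ is a strong $\mathcal M$-tensor. The nonzero entries of $S$ and $R$ are $S_{21}=R_{21}=\frac98$ and $R_{32}=\frac12$, so $S\le R$. Both preconditioners turn the second row of $I-C$ into $(-\frac18,\frac58,-\frac3{16})$, and $I+R$ turns the third row into $(-\frac58,0,1)$. Hence

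$$T_S=\begin{bmatrix}0&\frac13&\frac16\\[2pt] \frac15&0&\frac3{10}\\[2pt] 0&\frac12&0\end{bmatrix},\qquad T_R=\begin{bmatrix}0&\frac13&\frac16\\[2pt] \frac15&0&\frac3{10}\\[2pt] \frac58&0&0\end{bmatrix}.$$

The matrix $T_S$ is irreducible, so every hypothesis of [7, Theorem 3.6] holds. All row sums of $T_S$ equal $\frac12$, whence $\rho(\mathscr T_S)=\frac12$. On the other hand,

$$\det(\lambda I-T_R)=\lambda^3-\tfrac{41}{240}\lambda-\tfrac1{16}$$

equals $-\frac{11}{480}$ at $\lambda=\frac12$, and so has a root greater than $\frac12$ (approximately $0.536$). Therefore

$$\rho(\mathscr T_R)>\tfrac12=\rho(\mathscr T_S),$$

contrary to (6). The Perron vector $x=(1,1,1)^T$ of $\mathscr T_S$ gives $\mathscr Ax^{m-1}=(\frac12,-\frac14,\frac12)^T$, so the inequality discussed in Remark 2.1 fails as well.

By continuity of matrix eigenvalues, the example survives when $c_{23}$ and $c_{31}$ are made small and positive. Thus the assumption $0<\alpha_jc_{j1}c_{1j}<1$, recalled in [7, Remark 2.1], does not rescue (6).

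**Proposition 4.2.** *Let $m\ge2$ and $\beta\in(0,1]$, and let $\alpha,\rho\in(0,1)$ satisfy $\alpha>1/(1+\rho)$. There is a strong $\mathcal M$-tensor in $\mathbb R^{[m,3]}$ with unit diagonal such that, for $\alpha_j=\alpha'_j=\alpha$ and $\beta_3=\beta$, the tensor $\mathscr T_S$ is irreducible and $\rho(\mathscr T_R)>\rho(\mathscr T_S)=\rho$.*

*Proof.* For $0<\varepsilon<\rho$, put

$$C=\begin{bmatrix}0&\rho-\varepsilon&\varepsilon\\ c&0&0\\ 0&\rho&0\end{bmatrix},\qquad c=\frac{\rho}{1-\alpha+\alpha\varepsilon+\alpha\rho(\rho-\varepsilon)}.$$

Since $\rho-(1-\alpha+\alpha\rho^2)=(1-\rho)\big(\alpha(1+\rho)-1\big)>0$, we can fix $\varepsilon$ so small that $c>1$. We have $\Delta_S=\Delta_R=\operatorname{diag}(1,\delta,1)$ with $\delta=1-\alpha c(\rho-\varepsilon)$, and the choice of $c$ means that $\rho\delta=c(1-\alpha+\alpha\varepsilon)>0$. Hence

$$T_S=\begin{bmatrix}0&\rho-\varepsilon&\varepsilon\\ (1-\alpha)c/\delta&0&\alpha c\varepsilon/\delta\\ 0&\rho&0\end{bmatrix}$$

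is nonnegative and irreducible, with all row sums equal to $\rho$. So $\rho(T_S)=\rho<1$ and

$$(I-C)^{-1}=(I-T_S)^{-1}\Delta_S^{-1}(I+S)\ge0.$$

With $e=(1,1,1)^T$, the vector $v=(I-C)^{-1}e$ is therefore positive, and $(I-C)\mathscr I$ is a strong $\mathcal M$-tensor.

The matrix $T_R$ differs from $T_S$ only in its third row $(\beta\rho c,(1-\beta)\rho,0)$, whose sum exceeds $\rho$. It is irreducible, so it has a positive left Perron vector $p$. Then $\rho(T_R)\,p^Te=p^TT_Re>\rho\,p^Te$. ∎

Every $\alpha\in(\frac12,1)$ exceeds $1/(1+\rho)$ for some $\rho\in(0,1)$. Consequently, the constant $\frac12$ in Theorem 3.2(ii) cannot be increased either.

## 5. Conclusion

The comparison in [7, Theorem 3.6] fails in dimension three for every order, although both methods have spectral radius below one. Under the hypotheses of that theorem, the comparison follows from the single sign condition (9). This condition always holds for the product preconditioner $(I+R-S)(I+S)$. It holds for $I+R$ under (7), and the threshold $1/(1+\rho)$ in (7) is best possible.
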